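# Rate-Independent Stability of Derivative-Free Inversion Cascades: An Exact Criterion and a Critical Lead Angle

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-dimensional integrated guidance and control (IGC) law of Yan and Hou inverts the input matrix of each loop and never differentiates a virtual control. This paper determines when such a law can be tuned without any bound on how fast those matrices vary. The plant is an integrator cascade with any number of loops and channels. Each input matrix is an exogenous signal from a compact set of invertible matrices, multiplied by a positive amplitude. Stabilizing gains exist for every bounded amplitude range if and only if, in suitable coordinates, the sets are simultaneously block triangular, the inner diagonal blocks are positive scalars, and the quotients of the outermost diagonal blocks are accretive in a common norm. Otherwise, one amplitude range defeats every choice of positive gains. For the twist-free guidance matrices, with scalar inner matrices, the criterion gives the critical lead angle $\arccos(3-2\sqrt2)\approx80.12^\circ$. The planar problem admits every bound below $90^\circ$.

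**Key words:** Dynamic inversion; Integrated guidance and control; Small-gain theorem; Arbitrary switching; Accretive matrices.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n+1,\ m$ | numbers of loops and channels |
| $x_i,\ x_i^*$ | state and command of loop $i$ |
| $g_i,\ k_i$ | input matrix and gain of loop $i$ |
| $\mathcal M_i,\ \Lambda$ | matrix set of loop $i$, amplitude bound |
| $\ell$ | lower logarithmic norm |
| $\sigma,\ \tau$ | bounds on lead angle and twist |
| $R(\varphi),\ J$ | planar rotation through $\varphi$, and $R(\pi/2)$ |
| $C$ | a constant that may change from line to line |

## 1 Introduction

Nested dynamic inversion is a standard control architecture. Each loop inverts its input matrix and passes a command to the next loop. Backstepping also feeds forward the derivative of that command, and dynamic surface control replaces the derivative by a filter [1, 2]. Leaving the derivative out gives the simplest law. This is usually justified by time-scale separation [3] or by the small-gain theorem [4, 5].

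Yan and Hou [6] obtained a three-dimensional IGC law in this way. They allow the lead angle, between the line of sight (LOS) and the velocity, to vary, and they use its acuteness to invert a matrix $M(t)$. Their law and the hypotheses of their main theorem do not involve $\dot M$. Their small-gain estimate does, since it bounds the derivative of a command containing $M^{-1}$. This raises a question: *for which input matrices can a derivative-free inversion cascade be tuned with no information on their rate of variation?*

Recent work on inversion through a lag [7] and on cascaded flight control [8] obtains its guarantees by restoring derivative terms. The closest work on unrestricted variation concerns singularly perturbed switched systems. El Hachemi, Sigalotti and Daafouz [9] treated dimension two. Chitour, Haidar, Mason and Sigalotti [10] gave upper and lower bounds for the limiting Lyapunov exponent in any dimension, and [11] treats impulsive systems. These results concern two time scales as one parameter tends to zero. They do not identify the matrix sets for which an inversion cascade can be tuned, and they do not cover gains outside that limit.

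In this paper, the question is answered by a necessary and sufficient condition, for any number of loops and channels and for all positive gains (Theorem 2). The outermost matrix may vary within an explicit accretivity limit. The inner matrices must be triangular, in a form compatible with the outermost one, however small their variation. Triangularity is a classical sufficient condition for stability under switching [12]; here it is forced. The periodic averages used in the necessity proof are those of [10], iterated over all time scales. The main new ingredient is a reducibility theorem for accretive matrices (Theorem 1).

Two modelling conventions matter. The input matrices are exogenous signals, which is how $g_0(t)$ enters the design model of [6]. Their scalar amplitudes may also vary arbitrarily fast in a bounded range. The negative results therefore delimit the design method. They do not assert that a particular vehicle can produce the destabilizing signals.

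Section 2 sets up the model. Section 3 proves the criterion and applies it to the geometry of [6]. Section 4 concludes.

## 2 Model Derivation

Let $n\ge1$, and consider

$$\dot x_i=g_i(t)x_{i+1}+d_i,\qquad x_i\in\mathbb R^m,\quad i=0,\dots,n,\quad x_{n+1}=u,\tag{1}$$

under the law

$$x_0^*=0,\qquad x_{i+1}^*=-k_i\,g_i(t)^{-1}(x_i-x_i^*),\qquad u=x_{n+1}^*,\qquad k_i>0.\tag{2}$$

The invertible matrix $g_n$ cancels, so we take $g_n=I$. Drift terms are restored in Remark 1.

The model of [6] has this form with $n=m=2$ and $k_i=K_i+1/(2\delta_i^2)$, once the drifts are removed and the attitude kinematics are evaluated at zero roll, attack and sideslip angles. In suitable coordinates $g_1=I$. If the two force coefficients have a constant ratio, constant changes of coordinates give $g_0=\lambda(t)M(t)$, where $\lambda>0$ collects force coefficient, mass and range, and

$$M=\begin{bmatrix}\sin\theta_L\sin\theta_V\cos\chi+\cos\theta_L\cos\theta_V&-\sin\theta_L\sin\chi\\ \sin\theta_V\sin\chi&\cos\chi\end{bmatrix}.\tag{3}$$

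Here $\theta_L,\theta_V$ are the LOS and velocity elevations, and $\chi=\psi_V-\varphi_L+\pi/2$ is the azimuth difference. The second row has the opposite sign in [6].

Let $\mathcal M_0,\dots,\mathcal M_{n-1}$ be nonempty compact sets of invertible real matrices. A signal is *$\Lambda$-admissible* if, for $i<n$,

$$g_i(t)=\lambda_i(t)M_i(t),\qquad M_i(t)\in\mathcal M_i,\qquad \Lambda^{-1}\le\lambda_i(t)\le\Lambda,$$

with $\lambda_i,M_i$ measurable. The sets are called *rate-independent* if, for every $\Lambda\ge1$, some gains make (1)–(2) with $d=0$ exponentially stable uniformly over all $\Lambda$-admissible signals. Uniform input-to-state stability (ISS) with respect to $d$ then follows by variation of constants.

Choose $M_i^0\in\mathcal M_i$ and replace $x_i$ by $M_0^0\cdots M_{i-1}^0x_i$. This preserves the form of (1)–(2) and turns each $M_i^0$ into $I$. **We assume from now on that $I\in\mathcal M_i$ for every $i$.**

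Put $d=0$ and $z_i=x_i/(k_0\cdots k_{i-1})$. The closed loop becomes

$$\dot z_i=k_ig_iz_{i+1},\quad z_{i+1}^*=-g_i^{-1}(z_i-z_i^*)\quad(i<n),\qquad \dot z_n=-k_n(z_n-z_n^*).\tag{4}$$

A change of time unit multiplies all gains by the same factor. Let $\Sigma_i$ be the subsystem with state $(z_i,\dots,z_n)$ and input $z_i^*$. For a constant input $v$, the point $(v,0,\dots,0)$ is an equilibrium of $\Sigma_i$, whatever the signals are.

## 3 Stability Analysis and Gain Design

### 3.1 Concepts and Preliminaries

For a norm on $\mathbb R^m$, define

$$\ell(B)=\lim_{h\downarrow0}\frac{1-\|I-hB\|}{h}.$$

This function is concave, positively homogeneous and Lipschitz, with $\ell(I)=1$. Solutions of $\dot x=-B(t)x$ satisfy $\|x(t)\|\le\exp(-\int_s^t\ell(B))\|x(s)\|$ [13]. A matrix is *accretive* if $\ell(B)\ge0$, or equivalently if $\|e^{-tB}\|\le1$ for all $t\ge0$. Accretive matrices form a closed convex cone, which contains no nonzero nilpotent matrix.

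The criterion is the following.

**Condition (T).** There is a basis in which all matrices of $\mathcal M_0\cup\dots\cup\mathcal M_{n-1}$ are block upper triangular, and on each diagonal block:

- **(a)** every matrix of $\mathcal M_1\cup\dots\cup\mathcal M_{n-1}$ is a positive multiple of the identity;
- **(b)** there is a norm in which $MM'^{-1}$ is accretive for all $M,M'\in\mathcal M_0$.

Three known facts will be used.

**(F1)** If uniformly bounded coefficient matrices have convergent integrals over every interval, their transition matrices converge to those of the limiting system, uniformly on bounded intervals. In particular, fast switching approximates convex combinations.

**(F2)** If $\sum a_rs^r$ has positive coefficients and no root with positive real part, then $a_ra_{r+3}\le a_{r+1}a_{r+2}$. This is a minor of the totally nonnegative Hurwitz matrix [14].

**(F3)** An irreducible matrix semigroup containing $I$, whose elements have spectral radius at most one, is bounded (cf. [15]). Indeed, the kernel of the form $\operatorname{tr}XY$ on the algebra it spans is a nilpotent ideal, so it vanishes by irreducibility. The bounded numbers $\operatorname{tr}SS_l$, with $S_l$ a basis taken from the semigroup, are thus coordinates of $S$.

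Write $\Sigma_{i+1}$ as $\dot y=F(t)y+H(t)z_{i+1}^*$, and let $Z$ be a matrix solution of $\dot Z=FZ+Hg_i^{-1}$. Denote the leading blocks of $Z$ and $e$ by $Z_1$ and $e_1$. With $x=z_i$ and $e=y+Zx$, the unforced system $\Sigma_i$ is

$$\dot x=k_i(-Wx+g_ie_1),\qquad \dot e=Fe+Z\dot x,\qquad W=g_iZ_1.\tag{5}$$

No derivative of $g_i$ occurs in (5).

**Lemma 1.** *Suppose that the transition matrix of $F$ is bounded by $Ce^{-a(t-s)}$, that $g_i,Z$ are bounded by $C$, and that $\int_t^{t+1}\ell(W)\ge c>0$ for all $t$. For small $k_i$, the transition matrix of $\Sigma_i$ is bounded by $C'e^{-ck_i(t-s)/2}$. The threshold for $k_i$ and the constant $C'$ depend only on $C,a,c$ and the norms.*

*Proof.* The transition matrix of $-k_iW$ is bounded by a constant times $e^{-ck_i(t-s)}$. Use supremum norms on a finite interval starting at $s$, with weight $e^{ck_i(t-s)/2}$. For $ck_i\le a$, variation of constants gives

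$$\|x\|\le C|x(s)|+C\|e\|,\qquad \|e\|\le C|e(s)|+Ck_i(\|x\|+\|e\|).$$

The loop gain is less than one for small $k_i$. ∎

### 3.2 Accretivity-Based Reducibility

**Theorem 1.** *Let $\mathcal P$ be a set of invertible matrices containing $I$, and let $\Pi\ne0,I$ be a projection. Suppose that $P\Pi P'^{-1}$ and $P(I-\Pi)P'^{-1}$ are accretive in one norm for all $P,P'\in\mathcal P$. Then $\mathcal P$ has a nontrivial common invariant subspace.*

*Proof.* Write matrices in blocks with respect to $V_1=\operatorname{ran}\Pi$ and $V_2=\ker\Pi$. If $B$ is accretive, then $(I+tB)^{-1}$ is a contraction. As $t\to\infty$, it tends to the projection onto $\ker B$ along $\operatorname{ran}B$, which is therefore a contraction too.

Every matrix in $\mathcal P^{-1}$ is accretive, so those in $I+\mathcal P^{-1}$ are invertible. For $P\in\mathcal P$ and $Q\in\mathcal P^{-1}\cup(I+\mathcal P^{-1})$, the matrix $P\Pi Q$ is accretive. Hence the projection $E_{P,Q}$ onto $Q^{-1}V_2$ along $PV_1$ exists and is a contraction. Taking $Q=I$ or $P=I$ shows that

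$$PV_1=\{x+c_Px:x\in V_1\},\qquad Q^{-1}V_2=\{b_Qy+y:y\in V_2\},$$

where $c_P=P_{21}P_{11}^{-1}$ and $b_Q=-Q_{11}^{-1}Q_{12}$.

The restrictions of $E_{P,Q}$ to $V_2$ and of $E_{P,I}$ to $Q^{-1}V_2$ are mutually inverse contractions, so they are isometries. Consequently

$$I-c_Pb_Q=E_{P,I}E_{I,Q}|_{V_2}\quad\text{is an isometry of }V_2.\tag{6}$$

Let $\mathcal B$ be the set of maps $b:V_2\to V_1$ reachable from $0$ under

$$\dot b=-(Q_{11}b+Q_{12}),\tag{7}$$

with piecewise constant $Q\in\mathcal P^{-1}$. For $b\in\mathcal B$, the map $y\mapsto by+y$ is the restriction of a product of contractions $e^{-t\Pi Q}$. Composing with $E_{P,I}$ shows that

$$I-c_Pb\quad\text{is a contraction for all }b\in\mathcal B.\tag{8}$$

Fix $Q\in\mathcal P^{-1}$, and let $b(t)$ solve (7) with $b(0)=0$. Then $\int_0^\infty e^{-t}b(t)\,dt=b_{I+Q}$. Thus the isometry $U=I-c_Pb_{I+Q}$ is an average of the contractions $I-c_Pb(t)$.

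A contraction of $V_2$ has trace at most $\dim V_2$, with equality only for the identity. It follows that $U^{-1}(I-c_Pb(t))=I$ for every $t$. Hence $c_Pb(t)$ is constant, and so it is zero. Differentiation gives $c_PQ_{11}^rQ_{12}=0$ for all $r\ge0$, and therefore $c_Pb_Q=0$.

The hypotheses are symmetric in $\Pi$ and $I-\Pi$. Exchanging them exchanges the two families of graph maps, so $b_Qc_P=0$ as well. Thus $Q_{12}c_P=0$ for every $Q\in\mathcal P^{-1}$, and (7) gives $bc_P=0$ for every $b\in\mathcal B$. Now $(c_Pb)^2=0$, so $(I-c_Pb)^r=I-rc_Pb$. By (8), $c_Pb=0$.

Put $V=\sum_{b\in\mathcal B}bV_2\subset V_1$. By (7), $Q_{12}V_2\subset V$ and $Q_{11}V\subset V$. Hence $V\oplus V_2$ is invariant under $\mathcal P^{-1}$, and so under $\mathcal P$. If $V\ne V_1$, this subspace is nontrivial. If $V=V_1$, every $c_P$ vanishes and $V_1$ is invariant. ∎

### 3.3 Gain Design

Assume (T) and fix $\Lambda$. The closed loop is a triangular interconnection, with bounded couplings, of the closed loops of the diagonal blocks. We treat one block and choose $k_{n-1},\dots,k_0$ successively small. The finitely many blocks then admit a common choice. After enlarging $\Lambda$, we have $g_i=\lambda_iI$ for $1\le i<n$. Extend all signals admissibly to negative times.

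**Inner loops.** For $i\ge1$, when $\Sigma_i$ is exponentially stable, let $T_i$ map a bounded input to the component $z_i$ of the unique bounded solution on $\mathbb R$. This is a scalar operator, acting entrywise.

Put $\hat T_n=T_n$, which is convolution with $k_ne^{-k_nt}$. For $i<n$, let $\hat T_iv$ be the bounded solution of

$$\dot x=-k_i\big[w_ix-\lambda_i\hat T_{i+1}(\lambda_i^{-1}v)\big],\qquad w_i=\lambda_i\hat T_{i+1}(\lambda_i^{-1}).\tag{9}$$

By induction, $\hat T_i1=1$, $\Lambda^{-2}\le w_i\le\Lambda^2$, and $\hat T_i$ has a nonnegative causal kernel satisfying

$$K_i(t,s)\ge\Lambda^{-2}\int_s^tk_ie^{-\Lambda^2k_i(t-s')}K_{i+1}(s',s)\,ds'.\tag{10}$$

We claim that, for any $\eta>0$, successively small $k_{n-1},\dots,k_i$ make $\Sigma_i$ uniformly exponentially stable with $\|T_i-\hat T_i\|\le\eta$ in the supremum norm.

Suppose this holds at level $i+1$ with error $\eta'\le\Lambda^{-4}/2$. In (5), take $Z$ to be the bounded solution. Then $W=\lambda_iT_{i+1}(\lambda_i^{-1})\ge\Lambda^{-2}/2$, and Lemma 1 gives stability for small $k_i$.

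The response $x=T_iv$ satisfies $\dot x=k_i\lambda_iT_{i+1}(\lambda_i^{-1}(v-x))$. The kernel of $T_{i+1}$ decays exponentially, so

$$\|T_{i+1}(\lambda_i^{-1}x)-T_{i+1}(\lambda_i^{-1})\,x\|\le C\|\dot x\|\le Ck_i(\|v\|+\|x\|).$$

Comparison with (9) yields

$$\|x-\hat T_iv\|\le\Lambda^2(\Lambda^2\eta'+Ck_i)(\|v\|+\|x\|).$$

Since $\|\hat T_iv\|\le\|v\|$, the claim follows by choosing first $\eta'$ and then $k_i$ small.

We may require $k_1\le\dots\le k_n$, and we rescale time so that $k_1=1$. By (10), $K_1(t,s)\ge\Lambda^{-4(n-1)}h(t-s)$, where $h$ is the density of a sum of $n$ independent exponential variables. One has rate in $[1,\Lambda^2]$, and the others have rate at least $1$. Restricting each of the others to $[0,t/n]$ gives

$$\Lambda^{-4(n-1)}h(t)\ge\kappa(t):=\Lambda^{-4(n-1)}e^{-\Lambda^2t}(1-e^{-t/n})^{n-1}.$$

The function $\kappa$ does not depend on the gains.

**Outer loop.** Use the norm in (b). For $i=0$, the matrix in (5) is $W=g_0T_1(g_0^{-1})$, so

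$$\ell(W(t))\ge\int_{-\infty}^tK_1(t,s)\,\ell\big(g_0(t)g_0(s)^{-1}\big)\,ds-C\eta,$$

with $C$ independent of the gains. The integrand is nonnegative by (b).

Partition $\mathcal M_0$ into $N$ Borel cells, within each of which $\ell(MM'^{-1})\ge1/2$. In a unit time interval, the pairs $s<t$ with $M_0(s),M_0(t)$ in the same cell have area at least $1/(2N)$, by Cauchy–Schwarz. Those with $t-s\ge1/(4N)$ have area at least $1/(4N)$. Therefore

$$\int_t^{t+1}\ell(W)\ge\frac1{8N\Lambda^2}\min_{[1/(4N),\,1]}\kappa-C\eta.$$

The right side is positive if $\eta$ was chosen small at the start. Lemma 1 now supplies $k_0$. Thus (T) implies rate independence.

### 3.4 Necessity of the Condition

Assume the following, which is implied by rate independence.

**(H)** For each integer $j\ge1$ there are positive gains for which no periodic, piecewise constant, $j$-admissible signal gives a Floquet multiplier of modulus greater than one.

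We derive (T). Choose a maximal chain of common invariant subspaces of the sets $\mathcal M_i$. Property (H) passes to each diagonal block, so we may assume that $\bigcup\mathcal M_i$ is irreducible. The gains now depend on $j$, and limits refer to $j\to\infty$ unless stated otherwise.

**Step 1: the gains separate.** Fix $i<n$ and put $g_r=I$ for $r\ne i$. Every pair $p,q>0$ with $pq\ge1$ is a convex combination of two pairs $(\lambda,\lambda^{-1})$. The closed-loop matrix is affine in $(g_i,g_i^{-1})$. By (F1), for large $j$, (H) therefore persists when $(g_i,g_i^{-1})$ is replaced by a periodic signal switching among finitely many fixed pairs $(pI,qI)$.

For constant $p=q=\nu$, each channel has characteristic polynomial

$$s^{n+1}+k_ns^n+k_nk_{n-1}s^{n-1}+\dots+k_n\cdots k_0,$$

with $k_i$ replaced by $\nu^2k_i$. By (F2), $\nu^2k_i\le k_{i+2}$ when $i\le n-2$. Since $\nu$ is arbitrary,

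$$k_i/k_{i+2}\to0.\tag{11}$$

Suppose that $k_i/k_{i+1}\not\to0$ for some $i$, and take the largest such $i$. After rescaling time and passing to a subsequence, $k_ik_{i+1}=1$ and $k_{i+1}\to\zeta\in[0,\infty)$. In the original variables,

$$\dot x_i=px_{i+1},\qquad x_{i+2}^*=-k_{i+1}x_{i+1}-q\Big(x_i+\sum_{r<i}k_r\cdots k_{i-1}x_r\Big).$$

By (11), the factors $k_{i-1},k_{i-3},\dots$ and the pairs $k_{i-1}k_{i-2},\ k_{i-3}k_{i-4},\dots$ tend to zero. So does every coefficient in the sum.

If $i+2\le n$, then $k_{i+2}\to\infty$ and all later gains separate. Apply Lemma 1 repeatedly, with $Z=(I,0,\dots,0)^T$ and $W=I$. It shows that $\Sigma_{i+2}$ decays like $Ce^{-ak_{i+2}t}$, uniformly in $j$. On each interval of constant $(p,q)$, subtracting its equilibrium shows that $x_{i+2}-x_{i+2}^*\to0$ outside a bounded initial layer. If $i+1=n$, then $x_{i+2}=x_{i+2}^*$ exactly. In both cases the limiting multipliers include those of

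$$\dot x=py,\qquad\dot y=-\zeta y-qx.$$

Take $(p,q)=(2\nu,\nu/2)$ and then $(\nu/2,2\nu)$, each for time $\pi/(2\nu)$. As $\nu\to\infty$, the period map of this system tends to $\operatorname{diag}(-1/4,-4)$. A large fixed $\nu$ contradicts (H). Hence

$$k_i/k_{i+1}\to0\quad\text{for all }i<n.\tag{12}$$

**Step 2: limiting flows.** Call a matrix $G$ a *generator of level $i$* if, for some fixed $\Lambda$ and every large $j$, there are piecewise constant $\Lambda$-admissible signals with the following properties. Let $\Phi_j$ be the transition matrix of $\Sigma_i$ in the time unit $1/k_i$. Then:

- for each $T$, $\Phi_j(t,s)$ is bounded uniformly in $j$ and $0\le s\le t\le T$;
- for each $t>0$, the leading block of $\Phi_j(t,0)$ tends to $e^{-tG}$, and all block columns except the first tend to zero.

The identity is a generator of level $n$. Concatenating signals realizes products of the matrices $e^{-tG}$ in the same sense. Let $\Gamma_i$ be the closure of the set of these products.

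Every element of $\Gamma_i$ has spectral radius at most one. To see this, repeat a concatenated signal periodically, and put $g_r=I$ for $r<i$. By (12), the outer states have velocities $o(1)$ times the full state. Use $z_i-z_i^*$ in place of $z_i$ as a coordinate. The full period map is then $\operatorname{diag}(I,\Phi_j)+o(1)$, and (H) gives the assertion.

We next construct generators of level $i$ from those of level $i+1$. Work in the time unit $1/k_{i+1}$, and put $\varepsilon=k_i/k_{i+1}$. Repeat finitely many phases periodically. In phase $l$, of length $t_l$, the inner signals realize a generator $G_l$, and $g_i$ is constant. Suppose that the product of the $e^{-t_lG_l}$ has spectral radius less than one. Let $X$ be the periodic solution of

$$\dot X=-G_l\,(X-g_i^{-1})\quad\text{in phase }l.\tag{13}$$

We claim that the mean $\bar W$ of $g_iX$ is a generator of level $i$.

The period maps of $\Sigma_{i+1}$ are bounded, and their spectral radii stay away from one. Thus $\Sigma_{i+1}$ is exponentially stable uniformly in large $j$. Take $Z$ in (5) to be the periodic solution. Within each phase, $Z-(g_i^{-1},0,\dots,0)^T$ solves the homogeneous equation. Hence $Z$ is uniformly bounded and $Z_1\to X$ pointwise, so the mean of $W$ tends to $\bar W$.

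On an interval starting at $s$ and of length at most $T/\varepsilon$, (5) and Gronwall's inequality bound $(x,e)$ uniformly, and give

$$|e(t)|\le C\big(e^{-a(t-s)}+\varepsilon\big)\big(|x(s)|+|e(s)|\big).$$

By (F1), $x(t/\varepsilon)\to e^{-t\bar W}x(0)$. If $x(0)=0$, the whole state at time $t/\varepsilon$ tends to zero for each $t>0$. This proves the claim. A single phase with $G_1=g_i=I$ shows inductively that $I$ is a generator at every level.

Now let $S$ be a finite product of exponentials realized at level $i+1$, and let $M,M'\in\mathcal M_i$. For large $\rho$, use the following cycle.

| Stage | Inner flow | Length | $g_i$ |
|---|---|---|---|
| 1 | generator $I$ | $\rho$ | $\rho^{-4}M'$ |
| 2 | the phases realizing $S$ | fixed | $\rho^{-2}M'$ |
| 3 | generator $I$ | $\rho$ | $M$ |

By (13), $X=O(\rho^4)$ throughout. At the end of stage 1, $X=\rho^4M'^{-1}+O(\rho^4e^{-\rho})$. At the end of stage 2, $X=\rho^4SM'^{-1}+O(\rho^2)$. The integrals of $g_iX$ over the three stages are therefore

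$$O(\rho),\qquad O(\rho^2),\qquad\rho^4MSM'^{-1}+O(\rho^2).$$

Thus $MSM'^{-1}$ is a limit of positive multiples of generators of level $i$.

Let $\mathcal C_i$ be the closed convex cone generated by $\Gamma_i$. It is closed under multiplication. By the Lie product formula, the matrices $B$ with $e^{-tB}\in\Gamma_i$ for all $t\ge0$ form a closed convex cone. We conclude that

$$e^{-tB}\in\Gamma_i\quad\text{for all }t\ge0\text{ and }B\in\mathcal M_i\,\mathcal C_{i+1}\,\mathcal M_i^{-1}.\tag{14}$$

**Step 3: the structure of the sets.** Let $A\in\mathcal M_i\cup\mathcal M_i^{-1}$ with $1\le i<n$. By (14), $e^{-tA}\in\Gamma_i$ and $\exp(-se^{-tA})\in\Gamma_{i-1}$. Every eigenvalue $a$ of $A$ therefore satisfies $\operatorname{Re}a\ge0$ and $\operatorname{Re}e^{-ta}\ge0$ for all $t\ge0$. Since $A$ is invertible, $a$ is real and positive. It follows that

$$A=\int_0^\infty e^{-tA^{-1}}dt\in\mathcal C_i.$$

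Applying (14) and this identity repeatedly gives $e^{-tA}\in\Gamma_1$ and $A\in\mathcal C_1$.

The set $\mathcal F=\mathcal M_0\mathcal C_1\mathcal M_0^{-1}$ thus contains every $\mathcal M_i$. By (14), $\Gamma_0$ is irreducible, and by (F3) it is bounded. In the norm $\sup_{S\in\Gamma_0}|Sx|$, every matrix of $\mathcal F$ is accretive. This proves (b). It also shows that $\mathcal C_1$ contains no nonzero nilpotent matrix.

Suppose that some $A\in\mathcal M_i$ with $i\ge1$ is not scalar. If it had only one eigenvalue $a$, the leading coefficient of the polynomial $e^{at}e^{-tA}$ would be a nonzero nilpotent element of $\mathcal C_1$. So $A$ has at least two eigenvalues.

For each eigenvalue $a$, with spectral projection $\Pi_a$, consider

$$e^{2at}\exp\big(-t(A+a^2A^{-1})\big)\in\mathcal C_1.$$

Since $\mu+a^2/\mu>2a$ for positive $\mu\ne a$, this matrix equals $e^{-tN}\Pi_a+o(1)$ as $t\to\infty$, where $N=(A+a^2A^{-1}-2aI)\Pi_a$ is nilpotent. The same leading-coefficient argument gives $N=0$. Hence every $\Pi_a$ lies in $\mathcal C_1$, and so does every $I-\Pi_a$.

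Theorem 1 now applies to $\mathcal P=\bigcup\mathcal M_i$ and $\Pi=\Pi_a$, because all the required products lie in $\mathcal F$. This contradicts irreducibility, and (a) follows.

Sections 3.3 and 3.4 together prove the main result.

**Theorem 2.** *Let $n,m\ge1$, and let $\mathcal M_0,\dots,\mathcal M_{n-1}$ be compact sets of invertible matrices, normalized to contain $I$. They are rate-independent if and only if (T) holds. If (T) fails, there is a finite $\Lambda$ such that, for every choice of positive gains, some periodic, piecewise constant, $\Lambda$-admissible signal makes a solution of (1)–(2) with $d=0$ grow exponentially.*

**Remark 1.** Under (T), the disturbance attenuation sought in [6] holds uniformly in the rate of variation, for drifts of linear growth. Add known drifts $f_i$ to (1), with $|f_i|\le L\sum_{r\le i}|x_r|$ for $i<n$, and use

$$x_{i+1}^*=g_i^{-1}\big(-f_i-\rho k_i(x_i-x_i^*)\big).$$

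In the variables $x_i/\rho^i$ and time $\rho t$, this is (1)–(2) with a perturbation of relative size $O(L/\rho)$. For large $\rho$ it is globally exponentially ISS, and

$$\limsup_{t\to\infty}|x_0(t)|\le C\sum_{i=0}^n\rho^{-i-1}\sup_t|d_i(t)|.$$

**Remark 2.** The loops cannot be certified one at a time. Let $n=m=2$ and $0<\epsilon\le\pi/4$, and put

$$\mathcal M_0=\{R(\varphi):|\varphi|\le\epsilon\},\qquad \mathcal M_1=\{\operatorname{diag}(1,a):1\le a\le1+\epsilon\}.$$

Each set satisfies (T) when the other is replaced by $\{I\}$. Together they violate (T), however small $\epsilon$ is.

### 3.5 The Critical Lead Angle

The matrix (3) is a $2\times2$ block of a rotation of $\mathbb R^3$, and its determinant is the cosine of the lead angle $\sigma'$. For an acute lead angle its polar decomposition is

$$M=R(\varphi)\big(I-(1-\cos\sigma')aa^T\big),\qquad|a|=1.\tag{15}$$

Call $\varphi$ the *twist*. For $0\le\sigma<\pi/2$ and $0\le\tau\le\pi$, let $\mathcal M(\sigma,\tau)$ consist of all matrices (15) with $0\le\sigma'\le\sigma$ and $|\varphi|\le\tau$.

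Every matrix of $\mathcal M(\sigma,0)$ occurs in (3). Indeed, $\theta_V=-\theta_L$ gives $M=I-2ww^T$, where $w=(\sin\theta_V\cos\frac\chi2,-\sin\frac\chi2)^T$ ranges over the open unit disc.

**Theorem 3.** *Let $m=2$, $\mathcal M_0=\mathcal M(\sigma,\tau)$, and $\mathcal M_i=\{I\}$ for $i\ge1$. These sets are rate-independent if and only if*

$$\psi:=\tau+\arcsin\big(\tan^2(\sigma/2)\big)\le\pi/4.\tag{16}$$

*For $\tau=0$, this says $\sigma\le\sigma_c:=\arccos(3-2\sqrt2)\approx80.12^\circ$.*

*Proof.* The case $\sigma=\tau=0$ is immediate. Otherwise $\mathcal M_0$ is irreducible, so (T) reduces to (b) with a single block. The set is invariant under conjugation by rotations. Averaging the norm in (b) over rotations shows that it can be taken Euclidean. The condition becomes

$$(M^Tx)\cdot(M'^{-1}x)\ge0\quad\text{for all }x\text{ and }M,M'\in\mathcal M_0.$$

The symmetric factor in (15) and its inverse are positive multiples of $I\pm\tan^2(\sigma'/2)H$, where $H$ is an arbitrary reflection. Hence the angles from $x$ to $M^Tx$ fill $[-\psi,\psi]$, and so do those from $x$ to $M'^{-1}x$. The condition is therefore $2\psi\le\pi/2$. ∎

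The equivalent condition number $3+2\sqrt2$ is Strang's threshold for positivity of $AB+BA$ [16]. Theorem 3 shows that it is the exact limit for the whole cascade, endpoint included.

In the linearized model of [6], the inner amplitude is constant. The next result shows that failure does not depend on varying it. Near $90^\circ$, no amplitude variation is needed at all.

**Theorem 4.** *Let $n=m=2$, $g_1\equiv I$, $\mathcal M_0=\mathcal M(\sigma,0)$ and $\sigma_c<\sigma<\pi/2$. There is a $\Lambda$ such that every positive triple $(k_0,k_1,k_2)$ is destabilized by some smooth periodic $\Lambda$-admissible $g_0$. If $\cos\sigma\le0.01$, one may take $\Lambda=1$.*

*Proof.* Write $\operatorname{sk}B=B_{21}-B_{12}$. We first find a convex combination $(P,Q)$ of admissible pairs $(g_0,g_0^{-1})$ such that

$$(\operatorname{sk}PQ)^2>4\det PQ.\tag{17}$$

Both matrices are symmetric positive definite, and (17) says that the symmetric part of $PQ$ is indefinite.

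Since $\sigma>\sigma_c$, there are $M,M',x$ with $x^TMM'^{-1}x<0$. Give equal weights to $\lambda M$ and $\lambda^{-1}M'$. Then $4\lambda^{-2}PQ\to MM'^{-1}$ as $\lambda\to\infty$, and $\operatorname{tr}PQ>0$. Thus (17) holds for large $\lambda$.

For the last assertion, give weights $4/5$ and $1/5$ to $I-\frac78a_1a_1^T$ and $I-\frac{99}{100}a_2a_2^T$, with unit vectors $a_1,a_2$ at $30^\circ$. Then $\det P=0.13665$, $\det Q=54.12$ and $|\operatorname{sk}PQ|=12.7512\sqrt3/4$. The left side of (17) exceeds $30.4$, and the right side is below $29.6$.

Conjugating by a reflection if necessary, assume $\operatorname{sk}PQ<0$. Put $\delta=\sqrt{\det PQ}$ and $p(s)=s^2+k_2s+k_1k_2$.

If $k_0\delta\ge k_2$, use $(P,Q)$ as constant coefficients. The matrix $PQ$ is diagonalizable with positive eigenvalues and is not scalar, so it has an eigenvalue $\mu>\delta$. By (F2), the characteristic factor $sp(s)+k_0k_1k_2\mu$ has a root with positive real part.

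If $k_0\delta<k_2$, choose $0<\nu<\sqrt{k_1k_2}$ with $\nu|p(i\nu)|=k_0k_1k_2\delta$. Then $\theta=\arg p(i\nu)$ lies in $(0,\pi/2)$. Use the coefficients $R(\nu t)PR(-\nu t)$ and $R(\nu t)QR(-\nu t)$. In the rotating frame the system is autonomous, with monic characteristic polynomial

$$\Delta(s)=\det\begin{bmatrix}sI+\nu J&-P\\k_0k_1k_2Q&p(sI+\nu J)\end{bmatrix}.$$

Let $\hat P,\hat Q$ be $P,Q$ scaled to determinant one. Using $\hat PJ=J\hat P^{-1}$, we obtain

$$\frac{\Delta(0)}{\nu^2|p(i\nu)|^2}=\det\big(J+\hat PR(-\theta)\hat Q\big)=2+\cos\theta\,\operatorname{sk}(\hat P\hat Q)-\sin\theta\,\operatorname{tr}(\hat P^{-1}\hat Q).$$

Here $\operatorname{sk}(\hat P\hat Q)<-2$ and $\operatorname{tr}(\hat P^{-1}\hat Q)\ge2$. The right side is less than $2-2\cos\theta-2\sin\theta<0$, so $\Delta$ has a positive root.

In either case, (F1) transfers the instability to a rapidly switched periodic admissible signal. Smoothing the parameters $(\lambda,w)$ in $g_0=\lambda(I-2ww^T)$ preserves admissibility and, by (F1), instability. ∎

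**Remark 3.** The critical angle comes from the coupling of channels. For $\chi=0$, the matrix (3) is diagonal. For $\theta_L=0$, it is triangular. In both cases (T) holds for every lead angle bound below $90^\circ$.

It also comes from the inversion itself. In the setting of Theorem 3, replace $g_0^{-1}$ in (2) by $I$. Then $W=g_0$ in (5), and Lemma 1 gives stability whenever $\psi<\pi/2$. Using the exact inverse halves this range.

## 4 Conclusions

For integrator cascades with exogenous input matrices and arbitrary bounded amplitude ranges, Condition (T) decides whether derivative-free inversion can be tuned independently of the rate of variation. When it fails, one amplitude range defeats all gains. For the twist-free matrices of three-dimensional IGC, with scalar inner matrices, the exact lead angle limit is $\arccos(3-2\sqrt2)$, so invertibility alone does not suffice. For three loops with constant amplitudes, Theorems 3 and 4 place the limit between $80.12^\circ$ and $89.43^\circ$. Its exact value in that case is not determined here.
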